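# The Balanced Vector Complementary Problem: Existence and Number of Solutions in Ordered Spaces

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

F. Giannessi [5] introduced the vector variational inequality, and G.-Y. Chen and X.-Q. Yang [2] associated with it three vector complementary problems: the weak problem (VCP), the positive problem (PVCP), and the strong problem (SVCP). These were studied further by X. Q. Yang [17] and are surveyed in [6].

A complementary problem has two requirements, dual feasibility and complementarity. In an ordered space each can be read strongly or weakly, so there are four problems (the notation is recalled below).

| | $T(x)\in C_P^{s+}$ | $T(x)\in C_P^{w+}$ |
|---|---|---|
| $(T(x),x)\not>0$ | (PVCP) | (VCP) |
| $(T(x),x)\le 0$ | (SVCP) | ? |

The fourth is not considered in [2], and we have not found it elsewhere. We call it the *balanced* problem and ask when it is solvable and how many solutions it has. The question has a use. The problems in the first column can be unsolvable for strongly monotone affine maps. A solution of (VCP), on the other hand, need not solve the vector extremum problem (VP) of [2, Section 3]. Every solution of the balanced problem solves (VCP), (VP), and the vector variational inequality at once.

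Throughout, $Y$ is finite dimensional and its cone $P$ is closed, convex, and pointed, with nonempty interior. We prove the following.

1. The balanced problem is solvable under a mild boundary condition if $X$ is finite dimensional and $T$ is continuous. The same holds in reflexive spaces for monotone affine maps and for strongly monotone $v$-hemicontinuous maps.
2. It is solvable for *all* monotone, $v$-hemicontinuous, weak coercive maps on reflexive spaces (the class of [2, Theorem 2.1(ii)]) if and only if $\dim Y\le2$. The shape of $P$ plays no role.
3. For orthants and $C^1$ maps satisfying the boundary condition, the number of solutions inside the boundary is finite and odd for almost every constant term.
4. Let $X=\mathbb R^n$, $\operatorname{int}C\ne\emptyset$, and $\dim Y\ge2$. The linear problem has exactly one solution for every constant term if and only if its linear part is a single matrix times a vector of $\operatorname{int}P$, and the transpose of this matrix is strictly pseudomonotone on $C$.

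The closest earlier work that we know is in economics. M. Elliott and B. Golub [4] characterized the Lindahl outcomes of a finite dimensional public goods economy by the equation $Du(a)a=0$, where $u$ is the vector of utilities. This is our complementarity condition, with equality, for $T=-Du$. Treating the weights of the criteria as unknowns is T. Negishi's idea [12], and our Lemma 2.1 is a form of the Gale–Nikaido–Debreu lemma (see [7]). The finite dimensional part of item 1 follows quickly from these ideas. Items 3 and 4 are vector counterparts of the parity theorem of K. G. Murty [11] and the $P$-matrix theorem of H. Samelson, R. M. Thrall, and O. Wesler [16].

Let $X$ be a real Banach space and $C\subset X$ a closed convex cone with polar cone $C^*=\{x^*:(x^*,x)\ge0,\text{ all }x\in C\}$. In $Y$ we write $y\le y'$ if $y'-y\in P$, and $y<y'$ if $y'-y\in\operatorname{int}P$. Fix $e\in\operatorname{int}P$ and put
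$$B=\{s\in P^*: s(e)=1\}.$$
This set is compact and convex, it spans $Y^*$, and $y\le0$ iff $s(y)\le0$ for all $s\in B$. The value of $l\in L(X,Y)$ at $x$ is $(l,x)$. The weak and strong dual cones are
$$C_P^{w+}=\{l:(l,x)\not<0,\text{ all }x\in C\},\qquad C_P^{s+}=\{l:(l,x)\ge0,\text{ all }x\in C\}.$$
Separating $l(C)$ from $-\operatorname{int}P$ gives
$$l\in C_P^{w+}\iff s\circ l\in C^*\text{ for some }s\in B.\tag{1.1}$$

Let $T:X\to L(X,Y)$ and write $z(x)=(T(x),x)$. The map $T$ is

- *monotone* if $(T(x)-T(y),x-y)\ge0$ for all $x,y\in X$;
- *strongly monotone* if $(T(x)-T(y),x-y)\ge c\|x-y\|^2e$ for some $c>0$ and all $x,y\in X$;
- *$v$-hemicontinuous* if $t\mapsto(T(x+ty),y)$ is continuous at $0^+$ for all $x,y\in X$;
- *weak coercive* on $C$ if, for some $x_0\in C$ and $s_0\in\operatorname{int}P^*$,
$$(s_0\circ T(x)-s_0\circ T(x_0),x-x_0)/\|x-x_0\|\to+\infty\quad\text{as }\|x\|\to\infty,\ x\in C.$$

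The problem $(\mathrm{VVIP})_K$ asks for $x\in K$ with $(T(x),y-x)\not<0$ for all $y\in K$. The feasible set is $\mathcal F=\{x\in C:T(x)\in C_P^{w+}\}$. The problem (VP) asks for $x\in\mathcal F$ such that no $y\in\mathcal F$ has $z(y)<z(x)$.

**Balanced Vector Complementary Problem (BVCP).** Find $x\in C$ such that
$$(T(x),x)\le0,\qquad T(x)\in C_P^{w+}.$$

If $x$ is a solution, we call any $s\in B$ with $s\circ T(x)\in C^*$ a *weight* of $x$. A weight satisfies $s(z(x))=0$. For $Y=\mathbb R$, (BVCP) is the usual complementary problem.

**Example 1.1.** Let $C=P=\mathbb R^2_+$, and let $T$ have components $T_i(x)=x-e_i$, where $e_1,e_2$ are the unit vectors. Neither (PVCP) nor (SVCP) is solvable. The solutions of $(\mathrm{VVIP})_C$ form the segment $[e_1,e_2]$. Its endpoint $e_1$ does not solve (VP), since $z(\frac34,\frac14)=(-\frac18,\frac38)<(0,1)=z(e_1)$. The only solution of (BVCP) is $(\frac12,\frac12)$.

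## 2. Existence of a Dominating Solution to the Vector Variational Inequality

In this section $K$ is a bounded closed convex subset of a reflexive space $X$. Given $x_0\in K$, we look for a solution $x$ of $(\mathrm{VVIP})_K$ with $(T(x),x_0-x)\ge0$. After a translation we assume $x_0=0\in K$.

For a nonempty compact convex set $B'\subset B$, consider the following conditions on $(x,s)\in K\times B'$:
$$(s\circ T(x),y-x)\ge0,\quad\text{all }y\in K,\tag{2.1}$$
$$s'(z(x))\le s(z(x))\le0,\quad\text{all }s'\in B'.\tag{2.2}$$

**Lemma 2.1.** *If $X$ is finite dimensional and $T$ is continuous, then some $(x,s)\in K\times B'$ satisfies (2.1) and (2.2).*

*Proof.* By the Hartman–Stampacchia theorem, the variational inequality of a continuous map on a compact convex subset of a Euclidean space is solvable. Apply it on $K\times B'$ to
$$F(x,s)=(s\circ T(x),-z(x)).$$
We obtain (2.1) and the first inequality in (2.2). The second is (2.1) with $y=0$. ∎

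We use two standard facts about a monotone $v$-hemicontinuous map $A:X\to X^*$. First, Minty's linearization lemma says that $x\in K$ satisfies $(Ax,y-x)\ge0$ for all $y\in K$ iff it satisfies $(Ay,y-x)\ge0$ for all $y\in K$. Second, $A$ is locally bounded [14]. It is therefore norm-to-weak continuous: if $x_n\to x$, every weak cluster point $u$ of $Ax_n$ satisfies $(u-Ay,x-y)\ge0$ for all $y$, which forces $u=Ax$. The next lemma is also a form of Minty's argument.

**Lemma 2.2.** *Let $A:X\to X^*$ be monotone and $v$-hemicontinuous. If a net $x_i$ converges weakly to $x$ and $\limsup(Ax_i,x_i-x)\le0$, then $(Ax_i,x_i)\to(Ax,x)$.*

*Proof.* Since $(Ax_i,x_i-x)\ge(Ax,x_i-x)\to0$, we have $(Ax_i,x_i-x)\to0$. For fixed real $t$ put $y=(1+t)x$. Then
$$0\le(Ax_i-Ay,x_i-y)=t\,[(Ay,x)-(Ax_i,x)]+o(1).$$
Taking $t$ of either sign and letting $t\to0$ gives $(Ax_i,x)\to(Ax,x)$. Add the two limits. ∎

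**Lemma 2.3.** *Let $T$ be monotone and $v$-hemicontinuous.*

(i) *If $B'\subset\operatorname{int}P^*$, or if $T$ is strongly monotone, then some $(x,s)\in K\times B'$ satisfies (2.1) and (2.2).*

(ii) *If $T$ is affine, then some $(x,s)\in K\times B$ satisfies (2.1) and $z(x)\le0$.*

*Proof.* In case (ii) take $B'=B$. The facts above apply to $s\circ T$ for each $s\in B$. Hence Lemma 2.1 applies on the convex hull of each finite subset of $K$ containing $0$. We obtain a net $(x_i,s_i)\in K\times B'$ satisfying (2.2) such that, for each $y\in K$, eventually
$$(s_i\circ T(x_i),y-x_i)\ge0.\tag{2.3}$$
Passing to a subnet, let $x_i\to x$ weakly and $s_i\to s$. By monotonicity, eventually $(s_i\circ T(y),y-x_i)\ge0$. As $Y$ is finite dimensional, the limit is $(s\circ T(y),y-x)\ge0$, and the linearization lemma gives (2.1).

In case (ii) each function $s'\circ z$, $s'\in B$, is convex and continuous, hence weakly lower semicontinuous. So $z(x)\le0$.

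In case (i) put $k_i=(T(x_i)-T(x),x_i-x)\in P$. By (2.3) with $y=x$, eventually
$$0\le s_i(k_i)\le-(s_i\circ T(x),x_i-x)\to0.$$
If $B'\subset\operatorname{int}P^*$, there is $c>0$ with $s_i(k)\ge c\|k\|$ for all $i$ and $k\in P$, so $k_i\to0$. If $T$ is strongly monotone, then $x_i\to x$ in norm, and $k_i\to0$ by local boundedness. In both cases $(T(x_i),x_i-x)\to0$. Lemma 2.2, applied to each $s'\circ T$ with $s'\in B$, gives $z(x_i)\to z(x)$. Thus (2.2) passes to the limit. ∎

**Theorem 2.1.** *Let $X$ be reflexive, and let $K$ be bounded, closed, and convex with $0\in K$. Suppose that one of the following holds:*

(a) *$X$ is finite dimensional and $T$ is continuous;*

(b) *$T$ is monotone and affine;*

(c) *$T$ is strongly monotone and $v$-hemicontinuous;*

(d) *$T$ is monotone and $v$-hemicontinuous, and $\dim Y\le2$.*

*Then some $(x,s)\in K\times B$ satisfies (2.1) and $(T(x),x)\le0$. In particular, $x$ solves $(\mathrm{VVIP})_K$.*

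*Proof.* Cases (a), (b), (c), and the case $\dim Y=1$ follow from Lemmas 2.1 and 2.3 with $B'=B$.

Let $\dim Y=2$. We may assume $P=\mathbb R^2_+$, $e=(1,1)$, and $T=(T_1,T_2)$. For $k\ge3$, apply Lemma 2.3(i) to the set of $s\in B$ with both coordinates at least $1/k$. Call the resulting pair $(x_k,s_k)$. If $z(x_k)\le0$ for some $k$, we are done.

Otherwise, after passing to a subsequence and relabelling the coordinates, $(T_1(x_k),x_k)>0$ for all $k$. Then (2.2) forces
$$(T_2(x_k),x_k)<0,\qquad s_k=(1-1/k,\,1/k).$$
We may assume $x_k\to x$ weakly. As in Lemma 2.3, $x$ satisfies (2.1) with $s=(1,0)$. In particular $(T_1(x),x)\le0$, and
$$(T_1(x_k),x_k-x)\ge(T_1(x),x_k-x)\ge0.$$
Condition (2.1) for $(x_k,s_k)$, with $y=x$, now gives $(T_2(x_k),x_k-x)\le0$. By Lemma 2.2,
$$(T_2(x),x)=\lim(T_2(x_k),x_k)\le0.\qquad∎$$

*Remark.* The last step is the selection argument familiar from viscosity methods [1]. Theorem 3.3 will show that it has no substitute for three criteria.

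## 3. The Existence of a Solution of the Balanced Problem

We first relate (BVCP) to the problems of [2].

**Proposition 3.1.** *Every solution $x$ of (BVCP) solves (VCP), $(\mathrm{VVIP})_C$, and (VP). If $T=Df$ for a convex Fréchet differentiable map $f:X\to Y$, then $x$ also solves the unilateral minimization problem (VUMP), that is, $f(y)\not<f(x)$ for all $y\in C$. In this case $f(x)\le f(0)$.*

*Proof.* Clearly $x$ solves (VCP). If $y\in C$ and $(T(x),y-x)<0$, then $(T(x),y)<z(x)\le0$, contrary to $T(x)\in C_P^{w+}$. If $y\in\mathcal F$ and $z(y)<z(x)$, then $(T(y),y)<0$, contrary to $T(y)\in C_P^{w+}$. The last assertions follow from $f(y)-f(x)\ge(T(x),y-x)$. ∎

Our boundary condition is that, for some $R>0$,
$$(T(x),x)\not\le0,\quad\text{all }x\in C\text{ with }\|x\|=R.\tag{3.1}$$
For $Y=\mathbb R$ this is a classical coercivity condition (see [10]). For $P=\mathbb R^m_+$ it asks only that one coordinate of $z(x)$ be positive, and this coordinate may vary with $x$.

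A monotone weak coercive map satisfies (3.1) for all large $R$. Indeed, with $A=s_0\circ T$, monotonicity gives
$$2(Ax,x)\ge(Ax,x-x_0)+(A(-x_0),x+x_0),\tag{3.2}$$
and the right side is positive for all $x\in C$ of large norm.

**Theorem 3.1.** *Let $X$ be reflexive. Suppose that (3.1) holds, together with one of the conditions (a)–(d) of Theorem 2.1. Then (BVCP) has a solution with $\|x\|<R$. Consequently (VCP), $(\mathrm{VVIP})_C$, and (VP) have a common solution.*

*Proof.* Apply Theorem 2.1 to $K=\{x\in C:\|x\|\le R\}$. Since $z(x)\le0$, condition (3.1) gives $\|x\|<R$. For $y\in C$ and small $t>0$ we have $x+ty\in K$, so (2.1) yields $s\circ T(x)\in C^*$. Now use (1.1) and Proposition 3.1. ∎

*Remark.* (1) In [2, Theorem 3.2], a solution of (VCP) that also solves (VP) is obtained by assuming that (VCP) has only finitely many solutions. That assumption fails already in Example 1.1. Theorem 3.1 does not need it.

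(2) The inequality in (BVCP) cannot be replaced by equality. For $C=\mathbb R_+$, $P=\mathbb R^2_+$, and $T(x)=(x-1,x-2)$, the only solution is $x=1$, and $z(1)=(0,-1)$. Equality does hold whenever the solution has a weight in $\operatorname{int}P^*$.

For general monotone maps we have an approximate result.

**Theorem 3.2.** *Let $X$ be reflexive, and let $T$ be monotone, $v$-hemicontinuous, and weak coercive on $C$. For each $\varepsilon>0$ there is a solution $x$ of $(\mathrm{VVIP})_C$ with $(T(x),x)\le\varepsilon e$.*

*Proof.* Normalize $s_0\in B$. By (3.2), choose $R$ with $s_0(z(x))>0$ for $x\in C$, $\|x\|=R$. Apply Lemma 2.3(i) with $K=\{x\in C:\|x\|\le R\}$ and $B'=(1-\eta)B+\eta s_0$, where $0<\eta<1$. Since $s_0\in B'$, we get $\|x\|<R$, so (2.1) holds for all $y\in C$. For $s'\in B$, condition (2.2) and monotonicity give
$$(1-\eta)s'(z(x))\le-\eta s_0(z(x))\le\eta R\|s_0\circ T(0)\|.$$
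Take $\eta$ small. ∎

We next show that one cannot take $\varepsilon=0$.

**Theorem 3.3.** *Let $\dim Y\ge3$. There exist a separable Hilbert space $X$, a closed pointed convex cone $C\subset X$ with nonempty interior, and a map $T:X\to L(X,Y)$ which is monotone, Lipschitz on bounded sets, and weak coercive on $C$, such that (BVCP) has no solution.*

*Proof.* Let $Y_0$ be a three dimensional subspace containing $e$. The interior of $P\cap Y_0$ in $Y_0$ is $Y_0\cap\operatorname{int}P$, so for maps with values in $L(X,Y_0)$ the problem is the same in $Y_0$ as in $Y$. Elements of $\operatorname{int}P^*$ restrict to interior elements of $(P\cap Y_0)^*$, and we shall verify coercivity for all of the latter. Thus we may assume $\dim Y=3$.

*Step 1. Coordinates on $B$.* Put $\theta(\beta)=\beta^{2/3}(1-\beta)$. We choose affine coordinates $(\alpha,\beta)$ in the plane of $B$ such that
$$0\le\beta\le1\text{ on }B,\qquad(\theta(\beta),\beta)\in B\ \text{ for }0\le\beta\le1.\tag{3.3}$$
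Take a disc in $B$ that touches the boundary of $B$, at a point $p_0$. Its tangent at $p_0$ supports $B$. Let $\beta$ vanish on this tangent, be nonnegative on $B$, and attain its maximum $1$ on $B$ at $p_1$. Let $\alpha$ be nonconstant and vanish at $p_0$ and $p_1$.

The function $\beta\mapsto\max\{\alpha:(\alpha,\beta)\in B\}$ is concave and nonnegative on $[0,1]$. Because of the disc, it is at least a positive multiple of $\sqrt\beta$ near $0$. Hence it is at least a positive multiple of $\theta$ on $[0,1]$. Since $B$ contains the segment $[p_0,p_1]$, rescaling $\alpha$ gives (3.3).

Let $y_1,y_2\in Y$ be the vectors with $s(y_1)=\alpha$ and $s(y_2)=\beta$ for $s=(\alpha,\beta)\in B$.

*Step 2. The map.* Let $X=\mathbb R^4\times L^2(0,1)$, with points $x=(r,t,u,\xi,w)$. Put
$$g(\lambda)=\lambda^{-1/6},\qquad(Dw)(\lambda)=\lambda w(\lambda).$$
Let $h(u)=u^2(1-u^3)$ on $[0,1]$, and $h=0$ elsewhere. Fix
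$$a=\frac12\Big(\int_0^\infty\frac{\mu^{-1/3}}{(1+\mu)^2}\,d\mu\Big)^{1/2},\qquad L=4a+1.$$
With a constant $N\ge1$ to be chosen in Step 4, define maps $X\to X$ by
$$\begin{aligned}
T_0(x)&=(r-L,\ \ t-1,\ \ Nu^3,\ \ \xi-h(u),\ \ Dw),\\
T_1(x)&=(0,\ \ \langle g,w\rangle,\ \ 0,\ \ 1,\ \ -tg),\\
T_2(x)&=(r-L+a-\|w\|,\ \ 0,\ \ -N,\ \ 0,\ \ w).
\end{aligned}$$
Set
$$(T(x),y)=\langle T_0(x),y\rangle e+\langle T_1(x),y\rangle y_1+\langle T_2(x),y\rangle y_2.$$
Then $s\circ T=T_0+\alpha T_1+\beta T_2$, and $T$ is Lipschitz on bounded sets.

Write $\delta$ for differences between two points. Since $|h'(u)|\le3|u|$ almost everywhere, the Cauchy–Schwarz inequality gives $(\delta h)^2\le3\,\delta u\,\delta(u^3)$. Hence
$$(\delta\xi)^2-\delta h\,\delta\xi+N\,\delta u\,\delta(u^3)\ge0,$$
and $T_0$ is monotone. Also $\langle\delta T_1,\delta x\rangle=0$, and
$$\langle\delta T_2,\delta x\rangle\ge(\delta r)^2-|\delta r|\,\|\delta w\|+\|\delta w\|^2\ge0.$$
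Since $\beta\ge0$ on $B$, the map $T$ is monotone.

For each $s\in B$ with $\beta>0$ there are $c,c'>0$ such that
$$s(z(x))\ge c\|x\|^2-c'(1+\|x\|),\quad\text{all }x\in X.$$
So $T$ is weak coercive on every cone, with $x_0=0$ and any $s_0\in\operatorname{int}P^*$. Moreover, there is $R>0$ such that $z(x)\le0$ implies $\|x\|\le R$. We take
$$C=\{x:\|x\|\le(R+1)r\}.$$

*Step 3. Consequences of solvability.* Suppose that $x$ solves (BVCP), with weight $s=(\alpha,\beta)$. As $(1,0,0,0,0)\in C$, the first coordinate of $s\circ T(x)$ is nonnegative. This gives $r\ge L-a\ge1$. Since $\|x\|\le R$, the point $x$ lies in $\operatorname{int}C$. From $s\circ T(x)\in C^*$ and $s(z(x))=0$ we conclude that $s\circ T(x)=0$. Thus
$$\begin{gathered}
u=\beta^{1/3},\qquad\xi=\theta(\beta)-\alpha,\qquad(1+\beta)(r-L)=\beta(\|w\|-a),\\
t=1-\alpha\langle g,w\rangle,\qquad(D+\beta)w=\alpha tg.
\end{gathered}$$
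Put $z_j=\langle T_j(x),x\rangle$. Then
$$z_1=\xi=\theta(\beta)-\alpha,\qquad z_2=\frac{r(a-\|w\|)}{1+\beta}+\|w\|^2-N\beta^{1/3}.\tag{3.4}$$
Since $z(x)\le0$ and $s(z(x))=0$,
$$(\alpha'-\alpha)z_1+(\beta'-\beta)z_2\le0,\quad\text{all }(\alpha',\beta')\in B.\tag{3.5}$$
Taking $(\alpha',\beta')=(\theta(\beta),\beta)$ gives $\alpha=\theta(\beta)$ and $z_1=0$.

If $\beta=0$, then $\alpha=0$, $w=0$, and $r=L$. So $z_2=La>0$, which contradicts (3.5) at $(0,1)$. Hence $\beta>0$, and (3.5) at $(0,0)$ gives $z_2\ge0$.

*Step 4. Choice of $N$.* For $0<\beta\le1$ and $\alpha=\theta(\beta)$, the equations of Step 3 give
$$t=\Big(1+\theta(\beta)^2\int_0^1\frac{\lambda^{-1/3}}{\lambda+\beta}\,d\lambda\Big)^{-1},\qquad
\|w\|^2=t^2(1-\beta)^2\int_0^{1/\beta}\frac{\mu^{-1/3}}{(1+\mu)^2}\,d\mu.$$
Thus $t$, $\|w\|$, and $r$ are bounded functions of $\beta$ that do not depend on $N$. The integral in the formula for $t$ is $O(1/\beta)$, while $\theta(\beta)^2\le\beta^{4/3}$. So as $\beta\to0$,
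$$t\to1,\qquad\|w\|\to2a,\qquad r\to L.$$
The sum of the first two terms of $z_2$ in (3.4) is therefore bounded on $(0,1]$, and it tends to $-La+4a^2=-a<0$ as $\beta\to0$. Choose $N$ so large that $z_2<0$ for all $\beta\in(0,1]$. This contradicts Step 3. ∎

Theorem 3.1(d), inequality (3.2), and Theorem 3.3 give the following.

**Corollary 3.1.** *For a given $(Y,P)$, the following are equivalent:*

(1) *(BVCP) is solvable for every reflexive $X$, every closed convex cone $C\subset X$, and every monotone $v$-hemicontinuous map $T:X\to L(X,Y)$ that is weak coercive on $C$;*

(2) $\dim Y\le2$.

## 4. The Number of Solutions of the Balanced Problem

In this section $X=\mathbb R^n$. For $q\in L(X,Y)$ we write $(\mathrm{BVCP})_q$ for the balanced problem of the map $T+q$. We first show that finiteness, which had to be assumed for (VCP) in [2], is typical for (BVCP). The proof follows the index argument used for economic equilibria by E. Dierker [3]. The solution $x=0$ needs separate treatment because its weights are not isolated.

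**Theorem 4.1.** *Let $C=\mathbb R^n_+$, $P=\mathbb R^m_+$, and let $T$ be of class $C^1$. For almost every $q$ the following holds: whenever $T+q$ satisfies (3.1) with radius $R$, the number of solutions of $(\mathrm{BVCP})_q$ with $\|x\|<R$ is finite and odd.*

*Proof.* Take $e=\mathbf 1=(1,\dots,1)$, so that $B$ is the standard simplex. Let $Q(x)$ be the $m\times n$ matrix of $T(x)+q$, and put
$$F(x,s)=(Q(x)^{\mathsf T}s,\,-Q(x)x),\qquad\Omega=\{x\in C:\|x\|\le R\}\times B.$$
Let $\Phi=\Pi\circ(\mathrm{id}-F)$, where $\Pi$ is the projection onto $\Omega$. The fixed points of $\Phi$ are the solutions of the variational inequality of $F$ on $\Omega$. By (3.1), they are exactly the pairs consisting of a solution with $\|x\|<R$ and one of its weights. We use the fixed point index [8], whose total value on $\Omega$ is $1$.

*Nonzero solutions.* Let $\emptyset\ne I\subset I'\subset\{1,\dots,n\}$ and $\emptyset\ne J\subset J'\subset\{1,\dots,m\}$. The pairs $(x,s)\in C\times B$ with supports $I$ and $J$ form a manifold of dimension $|I|+|J|-1$. On it consider the map
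$$G_{I'J'}(x,s)=\big((Q(x)^{\mathsf T}s)_{I'},\ -(Q(x)x)_{J'}\big)\in\mathbb R^{I'}\times(\mathbb R^{J'}/\mathbb R\mathbf 1).$$
As a function of $q$ it is affine and onto. Indeed, given $\varphi\in\mathbb R^n$ and $\psi\in\mathbb R^m$, add a multiple of $\mathbf 1$ to $\psi$ so that $s^{\mathsf T}\psi=\varphi^{\mathsf T}x$. The matrix
$$E=\mathbf 1\varphi^{\mathsf T}+(\psi-(\varphi^{\mathsf T}x)\mathbf 1)x^{\mathsf T}/\|x\|^2$$
then satisfies $E^{\mathsf T}s=\varphi$ and $Ex=\psi$.

The dimension of the target is at least that of the manifold, so parametric transversality applies in class $C^1$. For almost every $q$, zero is a regular value of all these maps. For such $q$, the map $G_{I'J'}$ has no zero unless $(I',J')=(I,J)$, and the zeros of $G_{IJ}$ are nondegenerate.

Let $(x,s)$ be a fixed point with $x\ne0$ and supports $I,J$. By the above,
$$(Q(x)^{\mathsf T}s)_i>0\ \ (i\notin I),\qquad(Q(x)x)_j<0\ \ (j\notin J).$$
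So $\Phi$ maps a neighbourhood of $(x,s)$ into the manifold with supports $I,J$. There $\mathrm{id}-\Phi$ is the tangential part of $F$, namely $G_{IJ}$. Hence $(x,s)$ is isolated and has index $\pm1$. The weights of $x$ form a convex set, so $s$ is its only weight.

*The origin.* Put
$$\nu=\max_{s\in B}\min_i(Q(0)^{\mathsf T}s)_i.$$
Adding a constant to all entries of $q$ adds that constant to $\nu$, so $\nu\ne0$ for almost every $q$. If $\nu<0$, then $0$ is not a solution.

If $\nu>0$, then $0$ is a solution. Let $s_0$ attain the maximum, and choose $\rho\in(0,R)$ such that $s_0^{\mathsf T}Q(x)x>0$ for $x\in C$ with $0<\|x\|\le\rho$. No such $x$ is a solution. With $\omega=(x,s)$ and $\omega_0=(0,s_0)$, we have
$$\langle F(\omega),\omega_0-\omega\rangle=-s_0^{\mathsf T}Q(x)x<0\quad\text{when }\|x\|=\rho.$$
Replacing $F$ by $(1-t)F(\omega)+t(\omega-\omega_0)$, $0\le t\le1$, therefore deforms $\Phi$ to the constant $\omega_0$ with no fixed points on $\|x\|=\rho$. So the index over $\{\|x\|<\rho\}$ is $1$.

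In either case the fixed points with $x\ne0$ form a compact discrete set. There are thus finitely many solutions, each contributes $\pm1$, and the sum is $1$. ∎

We turn to uniqueness. Recall that $B$ is the closed convex hull of its exposed points [15, Section 18]. If $s$ is an exposed point, some $p\in P$ satisfies $s(p)=0$ and $s'(p)>0$ for all other $s'\in B$.

**Lemma 4.1.** *Let $x,y\in C$ be linearly independent, or let $x=0\ne y\in C$. Put $\Delta=T(y)-T(x)$. Suppose that there are distinct exposed points $s,s'$ of $B$ with*
$$(s'\circ\Delta,x)\ge0\ge(s\circ\Delta,y).$$
*Then, for some $q$, both $x$ and $y$ solve $(\mathrm{BVCP})_q$.*

*Proof.* Taking nonnegative multiples of exposing vectors, choose $p,p'\in P$ with
$$s(p)=s'(p')=0,\qquad s'(p)=(s'\circ\Delta,x),\qquad s(p')=-(s\circ\Delta,y).$$
If $x=0$, then $p=0$. Define $l$ on the span of $x$ and $y$ by
$$(l,x)=-p,\qquad(l,y)=-(\Delta,y)-p'.$$
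On this span $s\circ l=0$ and $s'\circ(l+\Delta)=0$. Since $(s,s'):Y\to\mathbb R^2$ is onto, $l$ extends to $X$ with both identities preserved.

Put $q=l-T(x)$. Then $T(x)+q=l$ and $T(y)+q=l+\Delta$. Both lie in $C_P^{w+}$ by (1.1). Their values at $x$ and $y$, respectively, are $-p\le0$ and $-p'\le0$. ∎

**Theorem 4.2.** *Let $X=\mathbb R^n$, $\operatorname{int}C\ne\emptyset$, and $\dim Y\ge2$, and let $T:X\to L(X,Y)$ be linear. The following are equivalent:*

(1) *$(\mathrm{BVCP})_q$ has exactly one solution for every $q$;*

(2) *$(\mathrm{BVCP})_q$ has at most one solution for every $q$;*

(3) *$(T(x),y)=\langle Ax,y\rangle v$ for some $v\in\operatorname{int}P$ and some matrix $A$ such that, for all distinct $x,y\in C$,*
$$\langle A(x-y),x\rangle>0\quad\text{or}\quad\langle A(y-x),y\rangle>0.\tag{4.1}$$

*Proof.* Assume (3). Taking $y=0$ in (4.1) gives $\langle Ax,x\rangle>0$ on $C\setminus\{0\}$. So $T+q$ satisfies (3.1) for large $R$, and a solution exists by Theorem 3.1. Suppose that $x\ne y$ are both solutions and that, say, the first inequality of (4.1) holds. Then
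$$(T(y)+q,x)<(T(x)+q,x)\le0,$$
contrary to $T(y)+q\in C_P^{w+}$. This proves (1), and (1) implies (2).

Assume (2). First, $T$ is injective. If $T(h)=0$ with $h\ne0$, take $x\in\operatorname{int}C$ and $q=-T(x)$. Then $x+th$ is a solution for all small $t$.

Next fix a nonzero $x\in\operatorname{int}C$, and suppose that the map $S_x:h\mapsto(T(h),x)$ has rank at least two. As $P$ is closed and pointed, $P\cup(-P)$ contains no plane. So $S_xh\notin P\cup(-P)$ for some $h$. This is an open condition, and we may take $h$ independent of $x$. There are exposed points $s,s'$ of $B$ with
$$s(S_xh)<0<s'(S_xh).$$
For small $t>0$, Lemma 4.1 applies to $x$ and $y=x+th$, contrary to (2).

Thus $S_x$ has rank at most one for $x$ in an open set. Its minors are polynomials in $x$, so the same holds for all $x$. In a linear space of operators of rank at most one, either all ranges lie in one line or all kernels contain one hyperplane. For $n\ge2$ the injectivity of $T$ excludes the second possibility, and for $n=1$ the first holds trivially. Hence $(T(x),y)=\langle Ax,y\rangle v$ with $v\ne0$.

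If neither $v$ nor $-v$ lies in $\operatorname{int}P$, then $s(v)=0$ for some $s\in B$. Take $x\in C\setminus\{0\}$ and $q=-T(x)$. Since $s\circ q=0$, both $0$ and $x$ are solutions, contrary to (2). Changing the signs of $A$ and $v$ if necessary, we have $v\in\operatorname{int}P$.

Finally, suppose that (4.1) fails for distinct $x,y\in C$. As $\dim Y\ge2$, the set $B$ has two distinct exposed points. If $x$ and $y$ are independent, Lemma 4.1 applies to them. If they are dependent, adding the two reversed inequalities gives $\langle A(x-y),x-y\rangle\le0$. Then $\langle Ad,d\rangle\le0$ for a nonzero $d\in\{x,y\}$, and Lemma 4.1 applies to $0$ and $d$. Either case contradicts (2). ∎

*Remark.* Condition (4.1) says that $A^{\mathsf T}$ is strictly pseudomonotone on $C$ in the sense of S. Karamardian and S. Schaible [9]. For $C=\mathbb R^n_+$ and $\dim Y=1$, unique solvability for all $q$ characterizes the $P$-matrices [16, 11]; see also [13]. Taking $q$ with values in $\mathbb Rv$ shows that on the orthant (4.1) implies that $A$ is a $P$-matrix. Every positive definite matrix satisfies (4.1). The following example shows that both inclusions are strict.

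**Example 4.1.** Let
$$A=\begin{pmatrix}1&3\\0&1\end{pmatrix},$$
which is not positive definite. Suppose that (4.1) fails for distinct $x,y\in\mathbb R^2_+$, and put $h=y-x$. Then $\langle Ah,h\rangle\le0$. After interchanging $x$ and $y$ if necessary, $h$ is a positive multiple of $(-c,1)$ with $c^2-3c+1\le0$. Both coordinates of $Ah$ are then positive and $y_2>0$. So $\langle Ah,y\rangle>0$, a contradiction. Thus $A$ satisfies (4.1).

The block diagonal matrix $\operatorname{diag}(A,1)$ is a $P$-matrix, but it violates (4.1) on $\mathbb R^3_+$ at $x=(1,0,2)$, $y=(0,1,1)$.
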